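# Optimal Memory for Rule-Based Stream Reasoning with Local Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

A stream reasoner must decide what to remember. For temporal Datalog, this question has been studied through windows, which bound the age of the facts kept by one particular algorithm. We ask how much memory the best algorithm needs, counting the bits retained between time points in the worst case over streams on $n$ objects. We consider forward-propagating queries without negation, comparisons or constants, whose recursion satisfies three syntactic *locality* conditions. For every such query, the optimal memory is either bounded or $\Theta(n^\kappa)$ for a positive integer $\kappa$ given by minimum cuts. The optimum is attained by an equivalent rule program with window one, and randomisation does not improve its order. For non-recursive queries, we also determine the dependence on the time offsets and show that deciding $\kappa\le k$ is coNExp-complete. The classification fails if any one of the locality conditions is dropped.

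## 1 Introduction

Intrusion detection, fraud prevention and industrial monitoring all rely on standing queries over unbounded streams. Temporal Datalog (Chomicki and Imieliński 1988) is a natural language for such queries, as it combines joins, time offsets and recursion. Ronca et al. (2018b) identified its *forward-propagating* fragment, in which no fact depends on the future. The following example is of this kind.

**Example 1.** A host $x$ becomes suspicious if some user logs in from $x$ to a server $y$, data is copied back at the next time point, and $x$ sends data out $d\ge2$ time points after the login. Suspicion persists and spreads with copied data.

$$
\begin{aligned}
\mathsf{Login}(u,x,y,t-d)\wedge \mathsf{Copy}(y,x,t-d+1)\wedge \mathsf{Send}(x,t)&\to \mathsf{Susp}(x,t) &&(1)\\
\mathsf{Susp}(x,t-1)&\to \mathsf{Susp}(x,t) &&(2)\\
\mathsf{Susp}(x,t-1)\wedge \mathsf{Copy}(x,y,t)&\to \mathsf{Susp}(y,t) &&(3)\\
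\mathsf{Susp}(x,t)&\to \mathsf{Alert}(x,t) &&(4)
\end{aligned}
$$

The algorithm of Ronca et al. keeps all input and derived facts from a window of recent time points. To reduce its memory, they study the *window validity problem*: does a given window preserve all answers? This leaves two questions.

1. How much memory does the query itself require? The least valid window in Example 1 is $d$, and it can contain $\Theta(dn^3)$ facts over $n$ objects. Yet $O(n^2+dn)$ bits suffice.
2. Is storing derived facts the right approach? An arbitrary algorithm may use counters, hashing or any other encoding, and might outperform every rule program.

We answer both questions for the *local* queries of Section 3. These include all non-recursive queries. They also allow input relations to be accumulated forever, states to be attached to objects and input tuples, and states to be passed along stream facts. Throughout, rules are forward-propagating and contain no negation, comparisons or constants, and memory is measured between time points.

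In Section 4, we assign to each query an integer $\kappa$, its *width*, defined by cuts separating past from future in the minimal datasets that produce an answer. Section 5 proves our main result: the optimal memory of a local query is bounded if $\kappa=0$ and is $\Theta(n^\kappa)$ otherwise. The lower bound holds for randomised algorithms with unlimited computing power. The upper bound is attained by rules. Thus, if any algorithm evaluates a local query with $o(n^{k+1})$ bits, then an equivalent program retains only facts with at most $k$ object arguments.

In Section 6, we obtain a formula for non-recursive queries whose constants are independent of the time offsets. We also show that deciding whether their width is at most $k$ is coNExp-complete, like their window validity problem.

Finally, Section 7 shows that none of the locality conditions can be dropped. Without them, the memory can be $\Theta(\log n)$, $\Theta(n\log n)$, or $n^{s+o(1)}$ for any rational $1<s<2$.

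Proofs that are sketched or omitted in the text are given in full in the appendix.

## 2 Preliminaries

**Syntax** Predicates are extensional (EDB) or intensional (IDB). A *rigid* predicate has only object arguments, and a *temporal* predicate has an additional time argument. A rule has a non-empty conjunction of atoms as its body and an IDB atom as its head. Rules are *safe*: each head variable occurs in the body. They contain no negation, equality, inequality or object constants.

A rule is *forward-propagating* if all its atoms are rigid, or if its head has time argument $t$ and each temporal body atom has time argument $t-j$ for an integer *offset* $j\ge0$. An *fp-query* $Q$ consists of a finite set $\Pi_Q$ of such rules and a temporal output predicate $P_Q$ occurring in no body. Its *radius* is its largest offset. Two predicates are *mutually recursive* if each depends on the other through one or more rules. A predicate is *recursive* if it is mutually recursive with itself.

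**Semantics** A *dataset* $D$ is a set of EDB facts, and $Q(D)$ is the set of $P_Q$-facts entailed by $\Pi_Q\cup D$. Queries are *equivalent* if they agree on all datasets. Every entailed fact has a *derivation*: a finite tree of facts with leaves in $D$, in which each internal node and its children form a rule instance.

Answers are preserved by adding facts and by applying any map to the objects. Time never increases down a branch of a derivation, and every temporal node has a temporal leaf at or below it. Answers therefore commute with shifts in time, and we allow negative time points in finite datasets.

**Memory** An input over $[n]=\{1,\dots,n\}$ consists of a *background* $B$ of rigid facts and a stream $S_0,S_1,\dots$, where $S_\tau$ contains the facts at time $\tau$.

**Definition 2.** The *memory* $\mathrm{mem}_Q(n)$ is the least $s$ such that, for every background over $[n]$, some deterministic machine with at most $2^s$ states evaluates $Q$ on all streams over $[n]$. In one transition, the machine reads $S_\tau$ and outputs the answers at $\tau$.

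The *randomised memory* $\mathrm{rmem}_Q(n)$ is defined likewise, but the machine has free access to a clock and a random string. On each input, it must decide each candidate answer correctly with probability at least $2/3$.

Neither the background nor the workspace within a transition is charged. Clearly $\mathrm{rmem}_Q(n)\le\mathrm{mem}_Q(n)$.

**Definition 3.** An fp-query has *carry* $k$ if its radius is at most one and every body atom with offset one has at most $k$ object arguments.

Such a query has memory $O(n^k)$: it suffices to retain the latest facts over the predicates that occur with offset one.

For lower bounds we use the *index problem*. Alice holds $M$ bits and sends one message to Bob, who holds a position and must output that bit with probability at least $2/3$. Even with shared randomness, the message needs at least $\gamma M$ bits for an absolute constant $\gamma>0$ (Kremer, Nisan and Ron 1999).

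## 3 Local Queries

Locality limits which tuples a recursive predicate can hold, and how recursion can pass from one object to another.

The *guarded* predicates form the largest set of temporal predicates with the following property: every rule with a guarded head has a guarded body atom containing all object variables of the head. In particular, temporal EDB predicates are guarded. By induction on derivations, the objects of a guarded fact entailed at time $\tau$ occur together in a temporal input fact at time at most $\tau$.

A body atom *drops* an object variable $y$ if it contains $y$, the head does not, and its predicate is mutually recursive with that of the head.

**Definition 4.** An fp-query is *local* if:

- (L1) every recursive predicate is temporal, and is guarded or has at most one object argument;
- (L2) every body atom that drops a variable has a positive offset; and
- (L3) every dropped variable occurs in a temporal EDB atom of the same body.

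**Example 5.** The query of Example 1 is local. Only Rule (3) drops a variable, and it satisfies (L2) and (L3). The intrusion detection query of Ronca et al. (2018b) is local once its warning levels are fixed and written into predicate names.

The rules $E(\mathbf x,t)\to E'(\mathbf x,t)$ and $E'(\mathbf x,t-1)\to E'(\mathbf x,t)$ define a guarded predicate for any temporal EDB predicate $E$. Hence unions of conjunctive queries over the entire history of a stream are also local.

## 4 The Width of a Query

Redundant rules and atoms should not affect a measure of memory. We therefore define width semantically.

**Definition 6.** A *witness* for $Q$ is a pair $W=(D,\alpha)$, where $D$ is a finite dataset with no time point above $0$, and $\alpha\in Q(D)$ holds at time $0$. A *homomorphism* $(D',\alpha')\to(D,\alpha)$ is a map on objects that sends $D'$ into $D$ and $\alpha'$ to $\alpha$.

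A witness $W$ is *critical* if every homomorphism $f:W'\to W$ from a witness has a *section*, that is, a homomorphism $g:W\to W'$ with $f\circ g=\mathrm{id}$.

Critical witnesses generalise the disjuncts of a minimised union of conjunctive queries (Chandra and Merlin 1977; Sagiv and Yannakakis 1980).

**Lemma 7.** *If $Q$ is local, then every witness receives a homomorphism from a critical witness.*

*Proof sketch.* Over a fixed interval of time, locality bounds the size of derivations. Hence the homomorphism order has minimal elements, and their cores are critical. ∎

Fix a witness $(D,\alpha)$ and let $E=D\cup\{\alpha\}$. Write $\mathrm{obj}(X)$ for the objects occurring in $X$. The *boundary* of $X\subseteq E$ is
$$\partial X=\mathrm{obj}(X)\cap \mathrm{obj}(E\setminus X).$$
For $\tau<0$, let $D_\tau$ consist of the rigid facts of $D$ and its temporal facts at times at most $\tau$.

**Definition 8.** For a temporal fact $a\in D_\tau$, let
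$$\mathrm{cut}_\tau(a)=\min\{\,|\partial X| : a\in X\subseteq D_\tau\,\}.$$
The *width of the witness at $\tau$* is the largest such value, and its *width* is the maximum over all $\tau<0$. The *width* $\kappa(Q)$ is the largest width of a critical witness for $Q$. Empty maxima are zero.

Taking $X=\{a\}$ shows that $\kappa(Q)$ is at most the largest number of object arguments of a temporal EDB predicate.

**Example 9.** The body of Rule (1), with answer $\mathsf{Alert}(x,0)$, is a critical witness. At time $-d$, the login fact has boundary $\{x,y\}$ and the width is two. At later negative times, the login and copy facts together have boundary $\{x\}$, and the width is one.

The best cut may lie strictly between the input and its full join. Consider
$$A_1(x,y_1,z_1,t-1)\wedge A_2(x,y_2,z_2,t-1)\wedge A_3(x,y_3,z_3,t-1)\wedge C(y_1,y_2,y_3,t)\to G(t).$$
The three past relations are ternary, and so is their join projected onto $y_1,y_2,y_3$. The width is two.

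## 5 Optimal Memory for Local Queries

**Theorem 10.** *Let $Q$ be a local query of width $\kappa$.*

1. *$Q$ is equivalent to an fp-query of carry $\kappa$. Hence $\mathrm{mem}_Q(n)=O(n^\kappa)$.*
2. *If $\kappa\ge1$, then $\mathrm{rmem}_Q(n)=\Omega(n^\kappa)$.*

*The implied constants depend on $Q$.*

**Corollary 11.** *For a local query $Q$ and an integer $k\ge0$, the following are equivalent:*

- *$\kappa(Q)\le k$;*
- *$Q$ is equivalent to an fp-query of carry $k$;*
- *$\mathrm{mem}_Q(n)=O(n^k)$;*
- *$\mathrm{rmem}_Q(n)=o(n^{k+1})$.*

### 5.1 Upper Bound

Definition 8 chooses a separate cut for each fact and time point. A program needs cuts that fit together, and uncrossing provides them.

**Lemma 12.** *For every witness $(D,\alpha)$, one can choose for each $\tau<0$ a family of pairwise disjoint subsets of $D_\tau$, called the pieces at $\tau$, such that:*

1. *every piece contains a temporal fact, and every temporal fact of $D_\tau$ lies in a piece at $\tau$;*
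2. *the boundary of a piece at $\tau$ has size at most the width at $\tau$; and*
3. *every piece at $\tau-1$ is contained in a piece at $\tau$.*

A piece interacts with the rest of the witness only through its boundary and through shared time points. With recursion, however, there can be infinitely many critical witnesses, with arbitrarily large pieces. The next theorem handles them all with one finite program.

**Theorem 13.** *Given a local query $Q$ and $k\ge0$, one can compute an fp-query $Q^{[k]}$ of carry $k$ such that:*

1. *$Q^{[k]}(D)\subseteq Q(D)$ for every dataset $D$; and*
2. *$\alpha\in Q^{[k]}(D)$ for every witness $(D,\alpha)$ for $Q$ of width at most $k$.*

*Proof sketch.* Cut a derivation of $\alpha$ at time $\tau$. What it needs from the past is a conjunction of background facts, recent input facts and recent recursive facts. By (L1), the pieces split this conjunction into formulas with at most $k$ free object variables, apart from one special case when $k=0$. By (L2) and (L3), these formulas have bounded quantifier depth, so finitely many suffice up to equivalence. The program has a predicate for each of them and contains all sound update rules of bounded size. ∎

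Let $k=\kappa(Q)$. After a shift in time, every answer to $Q$ comes from a witness, which by Lemma 7 receives a homomorphism from a critical one. The query $Q^{[k]}$ derives the answer on the critical witness, and the homomorphism preserves it. This proves part 1 of Theorem 10.

### 5.2 Lower Bound

Let $(D,\alpha)$ be a witness, let $\tau<0$, and let $a\in D_\tau$ be temporal. Call two objects adjacent if they occur together in a fact of $D_\tau$. A *$k$-linkage* for $a$ and $\tau$ consists of $k$ vertex-disjoint paths $P_1,\dots,P_k$ from $\mathrm{obj}(a)$ to $\mathrm{obj}(E\setminus D_\tau)$. Paths with one vertex are allowed.

We use each path to transmit one coordinate of an address. Fix $m\ge1$. For $\mathbf i\in[m]^k$, let $\pi_{\mathbf i}$ replace each object $o$ on $P_j$ by a new object $(o,i_j)$ and fix all other objects. For $Z\subseteq[m]^k$ and $\mathbf u\in[m]^k$, put
$$D(Z,\mathbf u)=\bigcup_{\mathbf i\in[m]^k}\pi_{\mathbf i}(D_\tau\setminus\{a\})\ \cup\ \{\pi_{\mathbf i}(a):\mathbf i\in Z\}\ \cup\ \pi_{\mathbf u}(D\setminus D_\tau).$$

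**Lemma 14.** *Let $Q$ be any fp-query. With the notation above:*

1. *a $k$-linkage exists whenever $k\le\mathrm{cut}_\tau(a)$;*
2. *if $\mathbf u\in Z$, then $\pi_{\mathbf u}(\alpha)\in Q(D(Z,\mathbf u))$; and*
3. *if the witness is critical, then the converse of (2) holds.*

*Proof.* (1) Let $C$ be a set of objects meeting every path from $\mathrm{obj}(a)$ to $\mathrm{obj}(E\setminus D_\tau)$. Let $R$ be the set of objects reachable from $\mathrm{obj}(a)\setminus C$ without meeting $C$. Let $X$ consist of $a$ and all facts of $E$ containing an object of $R$.

No object of $R$ occurs in $E\setminus D_\tau$, so $X\subseteq D_\tau$. Moreover $\mathrm{obj}(X)\subseteq R\cup C$, and objects of $R$ occur only in $X$. Hence $\partial X\subseteq C$, so $|C|\ge\mathrm{cut}_\tau(a)$. Menger's theorem now gives the paths.

(2) If $\mathbf u\in Z$, then $\pi_{\mathbf u}$ maps $D$ into $D(Z,\mathbf u)$.

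(3) Suppose that $(D(Z,\mathbf u),\pi_{\mathbf u}(\alpha))$ is a witness. Erasing the indices is a homomorphism to $(D,\alpha)$, so it has a section $g$. For each object $o$ on a path, $g(o)=(o,\ell(o))$ for some label $\ell(o)\in[m]$. For each $e\in E$, erasing indices sends $g(e)$ to $e$. Thus $g(e)=\pi_{\mathbf i}(e)$ for some $\mathbf i$, where we can take $\mathbf i\in Z$ if $e=a$, and $\mathbf i=\mathbf u$ if $e\notin D_\tau$.

Consecutive objects of $P_j$ share a fact, so they have the same label. The last object of $P_j$ has label $u_j$, and hence so does the first, which occurs in $a$. Therefore $g(a)=\pi_{\mathbf i}(a)$ forces $\mathbf i=\mathbf u$, and $\mathbf u\in Z$. ∎

**Theorem 15.** *If an fp-query $Q$ has a critical witness of width $k\ge1$, then $\mathrm{rmem}_Q(n)=\Omega(n^k)$.*

*Proof.* Choose $\tau$ and $a$ with $\mathrm{cut}_\tau(a)=k$, and a $k$-linkage. For $m=\lfloor n/|\mathrm{obj}(D)|\rfloor$, the datasets $D(Z,\mathbf u)$ use a common set of at most $n$ objects. Their background is fixed, their facts up to $\tau$ depend only on $Z$, and their later facts depend only on $\mathbf u$. Shift all of them by the same amount to non-negative times.

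Given $Z$, Alice runs the machine up to the cut and sends its state. Given $\mathbf u$, Bob completes the run and checks whether $\pi_{\mathbf u}(\alpha)$ is output. By Lemma 14, this solves the index problem on $m^k$ bits. ∎

This completes the proof of Theorem 10.

For a known domain size $n$, a program of optimal order can be found without knowing $\kappa(Q)$. Containment over a fixed domain is decidable (Ronca et al. 2018b), so we can compute the least $k$ for which $Q$ and $Q^{[k]}$ agree over $[n]$. This $k$ never exceeds $\kappa(Q)$. It equals $\kappa(Q)$ for all large $n$, since each smaller value fails on some finite dataset.

## 6 Non-Recursive Queries

The constants in Theorem 10 hide the offsets, which may be large in applications. For non-recursive queries we can account for them.

Let the *length* of $Q$ be the number of occurrences of predicates and variables in it, so that the values of offsets do not contribute. Let $w$ be the largest $j$ such that some critical witness has a fact at time $-j$, or zero if there is none. For $1\le j\le w$, let $\kappa_j$ be the largest width at time $-j$ of a critical witness.

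**Theorem 16.** *Let $Q$ be a non-recursive fp-query. There is a constant $C$, depending only on the length of $Q$, such that for all $n\ge C$,*
$$\frac1C\sum_{j=1}^{w}n^{\kappa_j}\ \le\ \mathrm{rmem}_Q(n)\ \le\ \mathrm{mem}_Q(n)\ \le\ C\sum_{j=1}^{w}n^{\kappa_j}.$$
*The upper bound is attained by an equivalent non-recursive fp-query of radius at most one.*

*Proof sketch.* For the upper bound, introduce a predicate for each piece of each critical witness. For the lower bound, interleave instances of Lemma 14 whose answers depend on disjoint sets of time points. ∎

For Rules (1) and (4) alone, Example 9 gives optimal memory $\Theta(n^2+dn)$, uniformly in $d$.

**Theorem 17.** *Deciding whether $\kappa(Q)\le k$, for a non-recursive fp-query $Q$ and an integer $k\ge0$, is coNExp-complete. Membership holds with offsets in binary. Hardness holds for every fixed $k$ and radius one.*

*Proof sketch.* It suffices to test the construction of Lemma 14 on a single dataset of exponential size, so criticality need not be checked. Hardness is by reduction from containment of non-recursive Datalog queries. ∎

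## 7 Beyond Local Queries

Memory that is either bounded or an integer power of $n$ is a consequence of locality. It is not a property of all fp-queries.

**Theorem 18.**

1. *For every rational $1<s<2$, some fp-query satisfying (L2) and (L3) has memory $\Omega(n^s)$ and $O(n^s\log n)$. Its only recursive rules have the form $P(\mathbf x,t-1)\to P(\mathbf x,t)$ with $|\mathbf x|\le2$.*
2. *Some fp-query satisfying (L1) and (L3) has memory $\Theta(n\log n)$.*
3. *Some fp-query satisfying (L1) and (L2) has memory $\Theta(\log n)$.*

*Proof sketch.* An unguarded binary predicate can record the order in which objects arrive. This simulates inequality, and lets a query remember a graph only while it avoids given subgraphs. The memory is then governed by a Turán number. The other two queries remember a partition and a counter, respectively. ∎

## 8 Related Work

Ronca et al. (2018a; 2018b; 2022) introduced and analysed window problems for temporal Datalog. These problems concern the correctness of a given algorithm that forgets facts by age. Stream reasoning algorithms have since been developed for metric temporal Datalog (Wałęga, Kaminski and Cuenca Grau 2019) and for stratified negation (Mantenoglou 2026). The idea of replacing a history by auxiliary relations goes back at least to Chomicki (1995). Theorem 10 shows that, for local queries, suitably chosen auxiliary relations are asymptotically optimal among all encodings.

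The closest earlier classification is that of Arasu et al. (2004). They determine which continuous conjunctive queries can be evaluated in bounded memory, and show that the others need memory linear in the stream length. Their language has comparisons and aggregation, which ours lacks. We treat offsets and recursion, and determine the growth rate in the number of objects. Grohe, Koch and Schweikardt (2005) use communication complexity to prove lower bounds for streaming query processing.

Bova and Chen (2017) prove that an existential positive query cannot be expressed with fewer variables in full first-order logic than in existential positive logic. Corollary 11 is similar in spirit, with arbitrary algorithms as the competitor. For streamed constraints, Sharma and Velusamy (2026) characterise the space needed for satisfiability through non-redundancy. Brakensiek et al. (2026) use cores of constraint relations to prove space lower bounds of the form $\Omega(n^d)$.

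Several of our tools are classical. Uncrossing minimum cuts goes back to Gomory and Hu (1961). Taking all sound rules of bounded size follows the canonical programs of Feder and Vardi (1998). The pruning in Claim 20 is the standard argument that cores of bounded tree-depth have bounded size (Nešetřil and Ossona de Mendez 2006).

## 9 Conclusion and Future Work

We have determined, up to a constant factor, the memory needed between time points to evaluate any local query. Its exponent is the width of the query, and rule materialisation attains it after a suitable rewriting.

Several questions remain. First, we have shown the width to be computable only for non-recursive queries. Second, the program $Q^{[k]}$ can be very large, and practical use would require a more economical construction. Finally, our bounds concern the worst case over $n$ objects, and it would be useful to refine them for streams with a limited arrival rate.

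## A Appendix

Let $p$ be the number of predicates of $Q$ and $\rho$ its radius. Let $r\ge1$ bound the number of object arguments of a predicate, let $b\ge1$ bound the number of atoms in a body, and put $q=pr^r$. A derivation is *reduced* if no fact occurs twice on a branch. Every entailed fact has a reduced derivation.

### A.1 Proof of Lemma 7

**Claim 19.** *In a reduced derivation for a local query, each branch has at most $p$ rigid nodes and at most $q$ nodes at any one time point.*

*Proof.* Rigid predicates are non-recursive by (L1), so none repeats on a branch. Consider the nodes of a branch with a given temporal predicate and time point. All nodes between them have the same time point and mutually recursive predicates. By (L2), no variable is dropped along this segment. Its facts therefore use only objects of the topmost one, which leaves at most $r^r$ facts with the given predicate. ∎

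Let $W$ be a witness with time points in $[-T,0]$, and let $\mathcal W$ be the class of witnesses that map to $W$, preordered by homomorphisms. Their time points also lie in $[-T,0]$. By Claim 19, each contains a witness whose size is bounded in terms of $Q$ and $T$. There are finitely many of these small witnesses up to isomorphism, and a minimal one among them is minimal in $\mathcal W$.

Among the witnesses homomorphically equivalent to this minimal one, choose $W_1$ with fewest facts. The image of an endomorphism of $W_1$ is an equivalent witness. Hence every endomorphism is surjective on facts and permutes the objects.

Let $f:W'\to W_1$ be a homomorphism from a witness. Minimality gives a homomorphism $g_0:W_1\to W'$. The permutation $e=f\circ g_0$ has some finite order $i$, and $g_0\circ e^{i-1}$ is a section of $f$. Thus $W_1$ is critical. ∎

### A.2 Proof of Lemma 12

Put $\lambda(X)=|\partial X|$. This is the cut function of a hypergraph with vertex set $E$ and one hyperedge per object. It is symmetric and submodular, so
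$$\lambda(X)+\lambda(Y)\ge\lambda(X\cap Y)+\lambda(X\cup Y),\tag{5}$$
$$\lambda(X)+\lambda(Y)\ge\lambda(X\setminus Y)+\lambda(Y\setminus X).\tag{6}$$
For temporal $a\in D_\tau$, let $X_\tau(a)$ be a set attaining $\mathrm{cut}_\tau(a)$ with as few facts as possible.

Let $X=X_\tau(a)$ and $Y=X_{\tau'}(a')$, where $\tau\le\tau'<0$.

*If $a\in Y$, then $X\subseteq Y$.* Indeed, $a'\in X\cup Y\subseteq D_{\tau'}$, so $\lambda(X\cup Y)\ge\lambda(Y)$. By (5), $\lambda(X\cap Y)\le\lambda(X)$. Since $a\in X\cap Y$, the choice of $X$ gives $X\cap Y=X$.

*If $a\notin Y$ and $a'\notin X$, then $X\cap Y=\emptyset$.* Indeed, $\lambda(Y\setminus X)\ge\lambda(Y)$, so (6) gives $\lambda(X\setminus Y)\le\lambda(X)$. Hence $X\setminus Y=X$.

For fixed $\tau$, any two sets $X_\tau(a)$ are therefore nested or disjoint. Take the maximal ones as the pieces. Properties 1 and 2 are immediate. Property 3 holds because the first observation gives $X_{\tau-1}(a)\subseteq X_\tau(a)$. ∎

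### A.3 Proof of Theorem 13

#### Program Construction

Let $c\ge1$ be the constant of Claim 20 below. A *view* is a formula over the predicates of $Q$, with time terms among $t,\dots,t-p\rho$, of one of two kinds:

- (V1) $\exists\mathbf y\,\psi(\mathbf x,\mathbf y,t)$, where $\psi$ is a conjunction of at most $c$ atoms and $|\mathbf x|\le k$;
- (V2) $\forall x\,\mathbf y\,(\theta(x,\mathbf y)\to U(x,t-j))$, where $\theta$ is a conjunction of at most $c$ rigid atoms and contains $x$.

The second kind is needed only for $k=0$. Each view, up to renaming, receives a fresh temporal IDB predicate whose object arguments are its free object variables.

A *candidate* is a safe rule with at most $c(c+1)b^{p+q}$ body atoms, each of which is a rigid EDB atom, a temporal EDB atom at $t$, or a view atom at $t-1$. Its head is a view atom or a $P_Q$-atom at $t$. It is *valid* if it holds in every model of $\Pi_Q$ when view atoms are read as their formulas. The program of $Q^{[k]}$ consists of all valid candidates, up to renaming. It is finite and has carry $k$.

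Validity is decidable. Freeze the body into facts, using fresh objects for existential variables, and treat its (V2) views as additional rules. If the head is a (V2) view, add a fresh frozen copy of its premise and take its conclusion as the goal. Otherwise the goal is the frozen head. Compute all consequences up to time $t$ and test the goal. Only finitely many objects and time points are involved.

For part 1, take the least model of $\Pi_Q\cup D$ and interpret each view predicate by its formula. The result satisfies every valid candidate, so $Q^{[k]}(D)\subseteq Q(D)$.

#### Decomposing a Derivation

Fix a witness $(D,\alpha)$ of width at most $k$, its pieces, and a reduced derivation of $\alpha$. Replace objects by variables from the root downwards. The root receives one variable per object. At each internal node, the children inherit its variables, and each further object in the children receives one fresh variable, which is *introduced* at that node.

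Call the resulting tree $\mathcal T$, and let $h$ map its variables back to the objects. We identify nodes with their atoms. Each internal node and its children still form an instance of a rule, and each variable of an internal node occurs in a child.

For $\tau<0$, obtain $\mathcal T_\tau$ by deleting the proper descendants of every recursive node at time at most $\tau$. Let $A_\tau$ be the set of leaves of $\mathcal T_\tau$ that are rigid or have time at most $\tau$. The other leaves are temporal EDB atoms later than $\tau$.

The temporal nodes of $A_\tau$ have times in $[\tau-p\rho,\tau]$. Indeed, the nearest proper ancestor that is recursive or is the root is later than $\tau$, and it is at most $p$ edges away.

**Claim 20.** *There is a constant $c$, computable from $Q$ and $k$, with the following property. Let $K\subseteq A_\tau$, and let $Y$ be a set of variables that occur neither in the root nor in a temporal EDB leaf later than $\tau$. In the conjunction of $K$, quantify $Y$ existentially and replace each other variable $y$ by the parameter $h(y)$. If there are at most $k+1$ parameters, then the formula is equivalent to the one obtained from some $K^\circ\subseteq K$ with $|K^\circ|\le c$, which has the same parameters and predicates.*

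*Proof.* We arrange the $Y$-variables of $\mathcal T_\tau$ in a forest so that those in any one node lie on a common branch. Proceed from the root downwards. At an internal node $v$, put the $Y$-variables introduced at $v$ in a chain. Attach it below the lowest $Y$-variable of $v$, or start a new tree if $v$ has none. The required property passes from $v$ to its children.

Consider a branch of this forest, and let $v_1,\dots,v_m$ be the successive nodes introducing its variables. For $i<m$, the node $v_{i+1}$ contains a variable $y_i\in Y$ introduced at $v_i$. Hence these nodes lie on one branch of $\mathcal T_\tau$, and the child $u_i$ of $v_i$ towards $v_{i+1}$ contains $y_i$. There are two cases.

- The predicates of $u_i$ and $v_i$ are not mutually recursive. The branch then leaves a strongly connected component of the dependency graph, which happens at most $p$ times.
- They are mutually recursive, so the rule drops a variable instantiated by $y_i$. By (L3), $y_i$ occurs in a temporal EDB child of $v_i$. This child has time at most $\tau$, so $v_i$ has time at most $\tau+\rho$. Also $v_i$ is later than $\tau$, being recursive and internal in $\mathcal T_\tau$. By (L2), time strictly decreases from $v_i$ to $u_i$. This case therefore occurs at most $\rho$ times.

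The forest thus has height at most $rb(p+\rho+1)$.

Now regard $K$ as a set of atoms with the parameters substituted. Let $K[y]$ consist of the atoms containing $y$ or a descendant of $y$. All other $Y$-variables in these atoms are ancestors of $y$. Process the forest from the lowest level upwards. Suppose that two siblings, or two roots, $y$ and $y'$ have sets $K[y]$ and $K[y']$ that are isomorphic by a renaming fixing their ancestors and the parameters. Then delete $K[y']$ and the subtree of $y'$. The renaming maps the deleted atoms to retained ones and fixes all others, so equivalence, parameters and predicates are preserved.

There are boundedly many predicates, relative time points, parameters and ancestors. If the sets $K[z]$ for the children $z$ of $y$ have bounded size, they have boundedly many isomorphism types, so after the deletions $K[y]$ has bounded size too. Induction on the height, with a last step for the roots, gives a computable bound $c$. ∎

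An object is *hidden* at $\tau$ if it belongs to $\mathrm{obj}(X)\setminus\partial X$ for some piece $X$ at $\tau$. All facts of $E$ containing it then lie in $X$. A variable $y$ is hidden if $h(y)$ is. All other objects and variables are *exposed*. By Lemma 12:

- (H1) a variable exposed at $\tau$ is exposed at $\tau-1$;
- (H2) a variable hidden at $\tau$ occurs neither in the root nor in a temporal EDB leaf later than $\tau$.

The *clusters* at $\tau$ are the connected components of $A_\tau$, where two nodes are adjacent if they share a hidden variable. A cluster is *temporal* if it contains a temporal node. It is *exceptional* if $k=0$ and it is a single node $U(y,\sigma)$ with $U$ unguarded and $y$ exposed.

**Claim 21.** *The exposed variables of a non-exceptional temporal cluster have at most $k$ images under $h$.*

*Proof.* Suppose first that the cluster has a hidden variable, so that each of its nodes has one. By (L1), a node with at least two variables is EDB or guarded. Its objects thus occur together in a fact of $D_\tau$, and this fact lies in the piece of each hidden object among them. Since pieces are disjoint and the cluster is connected, all its objects occur in one piece. The exposed ones lie in the boundary of that piece.

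Otherwise the cluster is a single temporal node. If it is guarded, its objects occur in a temporal fact of $D_\tau$, and hence in the boundary of one piece. If it is unguarded, it has at most one object by (L1), and this exceeds $k$ only in the exceptional case. ∎

We assign to each temporal cluster $K$ at $\tau$ a view fact at time $\tau$, called its *record*.

If $K$ is not exceptional, apply Claim 20 with $Y$ the set of hidden variables. This is allowed by (H2) and Claim 21. The record is the (V1) fact expressing the resulting formula, with the parameters as its arguments.

Let $K=\{U(y,\sigma)\}$ be exceptional. All pieces have empty boundary, so $h(y)$ occurs in no piece at $\tau$, and neither does any object connected to it through facts of $D$. Therefore:

- (H3) every object connected to $h(y)$ in $D$ is exposed at $\tau$ and occurs in no temporal fact at time at most $\tau$.

Among the leaves of the full tree $\mathcal T$ below this node, let $\Theta_K$ be those connected to $y$ by chains of shared variables. They are rigid by (H3). Their variables other than $y$ occur only below the node, and hence in no temporal leaf.

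Apply Claim 20 to $\Theta_K$, with these variables as $Y$ and with a time earlier than all time points of $D$. We obtain $\Theta_K^\circ$ of size at most $c$. The record of $K$ is the (V2) fact stating that every assignment satisfying $\Theta_K^\circ$ satisfies $U(y,\sigma)$. The same statement with $\Theta_K$ is equivalent to it. Put $K^\circ=K$.

#### Proof of the Main Claim

Treat the root as the only temporal cluster at time $0$, with no hidden variables, $K^\circ=K$, and record $\alpha$. Part 2 of the theorem is then the case $\tau=0$ of the following claim.

**Claim 22.** *For every $\tau\le0$, the program of $Q^{[k]}$ derives from $D$ the record of every temporal cluster at $\tau$.*

*Proof.* We use induction on $\tau$. Before the first time point of $D$ there are no temporal clusters.

Let $K$ be a temporal cluster at $\tau$, and let $L$ be the set of leaves of $\mathcal T_{\tau-1}$ at or below the nodes of $K^\circ$. Each internal node on the way is non-recursive or has time exactly $\tau$. By Claim 19, $|L|\le cb^{p+q}$. Each node of $L$ belongs to $A_{\tau-1}$ or is a temporal EDB atom at $\tau$.

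If $K$ is exceptional, let $L'$ consist of the nodes of $L$ containing no variable of $\Theta_K$. Otherwise let $L'=L$. Let $\beta$ consist of:

1. the fact $h(a)$, for each EDB node $a\in L'$ that is in no temporal cluster at $\tau-1$;
2. the record of each temporal cluster at $\tau-1$ that meets $L$; and
3. the facts $h(\Theta_{K'}^\circ)$, for each exceptional cluster $K'\subseteq L'$ at $\tau-1$.

These facts belong to $D$ or are derived by the induction hypothesis. Form the rule with body $\beta$ and the record of $K$ as head, reading objects as variables and $\tau$ as $t$. It remains to show that this is a valid candidate.

The body has at most $(c+1)|L|$ atoms. It has a temporal atom because $L$ does. Each object of the head is $h(y)$ for an exposed variable $y$ of $K^\circ$. This variable occurs in $L$ and is exposed at $\tau-1$, by (H1), or by (H2) if $\tau=0$. Hence $h(y)$ occurs in $\beta$, and the rule is a candidate.

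For validity, suppose that an assignment $\nu$ satisfies the body in a model of $\Pi_Q$. After a shift, we may assume $t=\tau$. Define an assignment $\mu$ on the variables of $L'$ as follows. For each non-exceptional temporal cluster at $\tau-1$ that meets $L'$, its record supplies values for its hidden variables that satisfy the whole cluster, and $\mu$ uses these values. For all other variables, put $\mu(y)=\nu(h(y))$.

A hidden variable belongs to only one cluster and, by (H2), to no EDB leaf at $\tau$. So $\mu$ is well defined and satisfies the nodes of $L'$ in non-exceptional temporal clusters. It satisfies those in exceptional clusters by items 2 and 3, and the remaining ones by item 1.

*Suppose that $K$ is not exceptional.* Then $\mu$ satisfies $L$. Applying the rules of $\Pi_Q$ up the tree shows that it satisfies $K^\circ$. On variables exposed at $\tau$, it agrees with $\nu\circ h$. The head therefore holds under $\nu$.

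*Suppose that $K=\{U(y,\sigma)\}$ is exceptional.* Let $\mu'$ be any assignment satisfying $\Theta_K$. Its domain is disjoint from that of $\mu$. Each node of $L\setminus L'$ contains a variable $z$ of $\Theta_K$. If the node is EDB, it belongs to $\Theta_K$ and so is satisfied by $\mu'$.

Otherwise the node is recursive. By (H3) it is unguarded, so by (L1) its only variable is $z$. By (H3) and (H1), $z$ is exposed at $\tau-1$. The node thus forms an exceptional cluster $K'$ at $\tau-1$, and $\Theta_{K'}\subseteq\Theta_K$. The record of $K'$ is in $\beta$, so $\mu'$ satisfies this node too.

Hence $\mu\cup\mu'$ satisfies $L$, and therefore $U(y,\sigma)$. As $\mu'$ was arbitrary, the head holds. ∎

### A.4 Proof of Theorem 16

Unfolding $Q$ gives a finite union of conjunctive queries, which we regard as witnesses. Let $N\ge1$ bound their number and the numbers of facts and objects in each. We can choose $N$ depending only on the length of $Q$.

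Every critical witness receives a homomorphism from an unfolding, and a section embeds it into that unfolding. So there are at most $N2^N$ critical witnesses up to isomorphism, each with at most $N$ facts and objects.

**Upper bound** For each critical witness $(D,\alpha)$, take the pieces of Lemma 12, and regard $D$ as the only piece at time $0$. Read objects as variables. For each piece $X$ at $\tau\le0$, write one rule, using predicates $V_{X,\tau}$ that are fresh for this witness.

- Its head is $V_{X,\tau}(\partial X,t)$ if $\tau<0$, and $\alpha$ with time argument $t$ if $\tau=0$.
- Its body contains $V_{X',\tau-1}(\partial X',t-1)$ for each piece $X'\subseteq X$ at $\tau-1$.
- Its body also contains the facts of $X$ outside these pieces, with $\tau$ replaced by $t$. By Lemma 12, these facts are rigid or hold at $\tau$.

Objects of $X'$ outside $\partial X'$ occur nowhere else in the witness. Hence the rules are safe. By induction on $\tau$, the predicate $V_{X,\tau}$ holds at $t$ of exactly the images of $\partial X$ under matches of $X$ shifted by $t-\tau$. The program thus computes the union of the critical witnesses, read as conjunctive queries, and this is $Q$ by Lemma 7.

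The predicates for $\tau=-j$ need at most $N^22^Nn^{\kappa_j}$ bits in total, and there are none for $j>w$.

**Lower bound** Assume $w\ge1$ and $n\ge N$. Let $\Delta$ be the set of time points in the unfoldings, so $|\Delta|\le N^2$. Answers at time $\sigma$ depend only on the background and the facts at times in $\sigma+\Delta$. Greedily colour $[w]$ with at most $N^4+1$ colours so that $j+\Delta$ and $j'+\Delta$ are disjoint for distinct $j,j'$ of the same colour.

For each $j$, choose one of the representative critical witnesses $(D,\alpha)$ and a temporal fact $a\in D_{-j}$ with $\mathrm{cut}_{-j}(a)=\kappa_j$. Group the indices $j$ by their colour, the witness, the fact $a$ and the set $D_{-j}$. The number $C'$ of groups is bounded in terms of $N$, and $\kappa_j$ is constant on each group. Some group $J$, with value $k$, therefore satisfies
$$|J|\,n^k\ge\frac1{C'}\sum_{j=1}^w n^{\kappa_j}.$$

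All $j\in J$ share one instance of the construction in Lemma 14, with $m=\lfloor n/N\rfloor$, and hence one background. Alice holds sets $Z_j\subseteq[m]^k$ for $j\in J$. For each $j$, she supplies the past part of the instance for $Z_j$, shifted by $w+j$. These facts have times in $[0,w]$, and she sends the state reached after time $w$.

Bob holds $j\in J$ and $\mathbf u\in[m]^k$. He supplies the future part for $\mathbf u$, shifted by $w+j$. By the colouring, the facts at times in $w+j+\Delta$ are exactly those of the shifted $D(Z_j,\mathbf u)$. The output at time $w+j$ therefore tells him whether $\mathbf u\in Z_j$.

The index bound gives $\mathrm{rmem}_Q(n)\ge\gamma|J|m^k\ge\gamma|J|n^k/(2N)^N$. ∎

### A.5 Proof of Theorem 17

**Membership** If $k\ge r$, the answer is positive, so assume $k<r$. Let $N$ bound the number of facts in an unfolding of $Q$. It is at most exponential in the length of $Q$.

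To certify $\kappa(Q)>k$, guess a witness $(D,\alpha)$ with at most $N$ facts and time points in $[-p\rho,0]$. Guess also a negative time $\tau$ in this interval, a temporal fact $a\in D_\tau$, and a $(k+1)$-linkage. With $m=N+1$ and $\mathbf 1=(1,\dots,1)$, check that
$$\pi_{\mathbf 1}(\alpha)\notin Q\big(D([m]^{k+1}\setminus\{\mathbf 1\},\mathbf 1)\big).\tag{7}$$
The datasets and the relevant time interval have at most exponential size. Bottom-up evaluation therefore verifies the witness and (7) in exponential time.

If $\kappa(Q)>k$, then Lemma 14 provides a certificate from a critical witness.

Conversely, suppose that a certificate exists. We claim that the conclusion of Lemma 14(3) holds for it for every $m$. Otherwise $\pi_{\mathbf u}(\alpha)$ follows from at most $N$ facts of some $D(Z,\mathbf u)$ with $\mathbf u\notin Z$. Write each of these facts as $\pi_{\mathbf i}(e)$ according to the definition of $D(Z,\mathbf u)$. In each coordinate, these indices and $\mathbf u$ take at most $N+1$ values. Rename the values injectively into $[N+1]$, coordinate by coordinate, so that $\mathbf u$ becomes $\mathbf 1$. No index from $Z$ becomes $\mathbf 1$. The facts thus map into the dataset in (7), a contradiction.

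The proof of Theorem 15 now gives $\mathrm{rmem}_Q(n)=\Omega(n^{k+1})$. By Theorem 10, $\kappa(Q)>k$.

**Hardness** Containment of constant-free Boolean non-recursive Datalog queries is coNExp-hard (Benedikt and Gottlob 2010). Take two such programs over rigid predicates, with disjoint IDB predicates and goals $g_1$ and $g_2$. Let $Q$ have output $G$ and consist of both programs and the rules
$$g_1\wedge A(\mathbf x,t-1)\wedge A'(\mathbf x,t)\to G(t),\qquad g_2\wedge A'(\mathbf x,t)\to G(t),$$
where $A$ and $A'$ are fresh EDB predicates and $|\mathbf x|=k+1$.

If the first program is contained in the second, the first added rule is redundant and $Q$ needs no memory. Otherwise some finite background entails $g_1$ but not $g_2$. Over this background, any two distinct $A$-relations are distinguished by one $A'$-fact at the next time point, so $\mathrm{mem}_Q(n)\ge n^{k+1}$ for large $n$. By Corollary 11, containment holds if and only if $\kappa(Q)\le k$. ∎

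### A.6 Proof of Theorem 18

In each part the output predicate is $G$, and the two stated locality conditions hold by inspection.

**Part 1** Let $\mathrm{ex}(n,\mathcal F)$ be the largest number of edges of an $n$-vertex graph with no subgraph in $\mathcal F$. Bukh and Conlon (2018) proved that, for every rational $1<s<2$, some finite family $\mathcal F$ has $\mathrm{ex}(n,\mathcal F)=\Theta(n^s)$. Take the rules
$$
\begin{aligned}
\mathsf{New}(x,t)&\to\mathsf{Seen}(x,t)\\
\mathsf{Seen}(x,t-1)\wedge\mathsf{New}(y,t)&\to\mathsf{Lt}(x,y,t)\\
\mathsf{New}(x,t)\wedge\mathsf{New}(y,t)&\to\mathsf{Eq}(x,y,t)\\
\mathsf{Edge}(x',y',t)\wedge\mathsf{Eq}(x,x',t)\wedge\mathsf{Eq}(y,y',t)\wedge\mathsf{Lt}(x,y,t)&\to\mathsf{Adj}(x,y,t)\\
\mathsf{Lt}(x,x,t)&\to\mathsf{Err}(t)\\
\mathsf{Err}(t)&\to G(t)\\
\mathsf{Adj}(x,y,t)\wedge\mathsf{Ask}(x,y,t)&\to G(t).
\end{aligned}
$$
Add $P(\mathbf x,t-1)\to P(\mathbf x,t)$ for $P\in\{\mathsf{Seen},\mathsf{Lt},\mathsf{Eq},\mathsf{Adj}\}$. For each $F\in\mathcal F$ and each enumeration $x_1,\dots,x_v$ of its vertices, add
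$$\bigwedge_{i<v}\mathsf{Lt}(x_i,x_{i+1},t)\ \wedge\bigwedge_{i<j,\ x_ix_j\text{ an edge of }F}\mathsf{Adj}(x_i,x_j,t)\to\mathsf{Err}(t).$$

Once $\mathsf{Err}$ holds, it holds forever and one state suffices. Until then, each object occurs in at most one $\mathsf{New}$-fact, so the times of these facts give an ordered partition of the objects seen. This partition determines $\mathsf{Seen}$, $\mathsf{Lt}$ and $\mathsf{Eq}$, and takes $O(n\log n)$ bits. The relation $\mathsf{Adj}$ is determined by a graph on the classes. As $\mathsf{Err}$ does not hold, this graph has no subgraph in $\mathcal F$, and hence has $O(n^s)$ edges. So $O(n^s\log n)$ bits suffice.

For the lower bound, supply $\mathsf{New}$-facts for $1,\dots,n$ at successive time points. Then supply any subset of the edges of a fixed extremal graph, each directed towards its larger endpoint. The fact $\mathsf{Err}$ is not derived, and one later $\mathsf{Ask}$-fact tests any edge. All $2^{\mathrm{ex}(n,\mathcal F)}$ subsets therefore lead to distinct states.

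**Part 2** Take the rules
$$\mathsf{Start}(x,t)\to U(x,t),\qquad U(x,t)\to G(x,t),$$
$$U(x,t)\wedge\mathsf{Edge}(x,y,t-1)\to U(y,t),\qquad U(y,t)\wedge\mathsf{Edge}(x,y,t-1)\to U(x,t).$$
Future answers depend on the past only through the partition of $[n]$ into connected components of the latest edge relation. Every partition can arise, and any two are distinguished by one $\mathsf{Start}$-fact. There are $2^{\Theta(n\log n)}$ partitions.

**Part 3** With rigid predicates $\mathsf{First}$ and $\mathsf{Next}$, take the rules
$$\mathsf{Reset}(t)\wedge\mathsf{First}(x)\to U(x,t),\qquad U(x,t-1)\wedge\mathsf{Next}(x,y)\to U(y,t),\qquad U(x,t)\to G(t).$$
If $\mathsf{First}$ is empty, there are no answers. Otherwise let $\ell$ be the supremum of the lengths of $\mathsf{Next}$-walks starting in $\mathsf{First}$. Then $G$ holds exactly when a reset occurred at most $\ell$ time points ago.

If $\ell=\infty$, two states suffice. Otherwise $\ell\le n-1$, and it suffices to count the remaining time points at which $G$ is already guaranteed. A path on $n$ objects gives $\ell=n-1$. All $n$ counter values then arise, and they are distinguished by the empty continuation. The memory is therefore $\Theta(\log n)$. ∎
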